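\documentclass[preprint,amsmath,amssymb]{revtex4}
\numberwithin{equation}{section}

\begin{document}
\title{Additive isotropic information measures of first order -
a uniqueness proof by doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of V\'an's uniqueness theorem. Let an
information measure be a function of the probability density and of
the square of its gradient, the same function in each dimension, and
let it be pointwise additive for independent systems. If this function
is locally bounded, in particular if it is continuously
differentiable, then it is a linear combination of the
Boltzmann-Gibbs-Shannon and Fisher terms. After these two terms are
subtracted, the remainder is periodic in logarithmic variables, hence
bounded. It doubles when the system is duplicated, hence it is zero.
No differential equation is solved and no theorem on functional
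equations is invoked.
\end{abstract}

\maketitle

\section{Introduction}

When Jaynes based statistical mechanics on the maximum entropy
principle \cite{Jay57}, he needed a reason to maximize one particular
function rather than another. He found it in a uniqueness theorem:
Shannon had shown that a few natural requirements leave only the
logarithmic measure of information \cite{Sha48}. Much of the later
discussion concerns additivity for independent systems. This property
turns products of probabilities into sums, and it is retained in the
generalization of R\'enyi \cite{Ren61}.

On a continuous state space an information measure may also depend on
the gradient of the density. V\'an proved that such a {\em weakly
nonlocal} measure, if it is isotropic, additive and continuously
differentiable, consists of a Boltzmann-Gibbs-Shannon term and a
Fisher term \cite{Van06}. The argument also appears in his work with
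F\"ul\"op \cite{VanFul06}, and the result is used in the
thermodynamics of quantum fluids \cite{Van23,SzuVan25}. In that proof
one
\begin{itemize}
\item differentiates the additivity relation by each of the two
squared gradients,
\item separates the variables and integrates, which leaves an unknown
function of the density,
\item differentiates, separates and integrates again to find that
function,
\item returns to additivity to remove the constant of integration.
\end{itemize}

Several related characterizations are known. Hall and Reginatto used
the additivity of $(Df)^2/f^2$ in deriving the Fisher term from a
scaling postulate \cite{HalReg02}. Parwani assumed homogeneity and
limited the number of derivatives in each term \cite{Par05}, and
Isomura considered measures that are linear in $\ln f$ \cite{Iso26}.
The closest work is that of Dimitrov \cite{Dim07}. He wrote a
R\'enyi type version of the problem in logarithmic variables, obtained
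an exponential Cauchy equation in two variables, stated its solution
without proof, and recovered a measure of V\'an's type as a limit of
the resulting family.

The proof below rests on the observation that {\em a bounded additive
quantity must vanish}, because two copies of a system carry twice as
much of it as one. Its two ingredients have been used before. The
logarithmic variables are those of \cite{HalReg02,Dim07}. Subtracting
a linear function to produce a periodic one is a classical way of
proving Darboux's theorem on locally bounded additive functions of one
variable \cite{Dar80,You58,Acz66}. Here the two are combined so that
both terms of the measure are obtained at once, with nothing quoted.

The next section contains the conditions and the complete proof. The
third section, which the proof does not need, examines the role of
each condition. The last one compares the argument with the earlier
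ones.

\section{Weakly nonlocal information measures: uniqueness}

By a density we mean a continuously differentiable function $f\geq 0$
with integral $1$ on a nonempty open set $X\subset\mathbb{R}^n$,
$n\geq 1$. A first order weakly nonlocal information measure is a real
function $s_n(f,Df)$ of the value and the gradient of the density,
defined at the points where $f>0$. We impose three conditions.
\begin{enumerate}
\item {\em Isotropy}. There is a function
$\hat s:(0,\infty)\times[0,\infty)\to\mathbb{R}$, common to the
dimensions considered, such that
\begin{equation}
s_n(f,Df)=\hat s(f,(Df)^2).
\label{iso}
\end{equation}

\item {\em Additivity}. For all densities $f_1({\bf x}_1)$ on
$X_1\subset\mathbb{R}^{n_1}$ and $f_2({\bf x}_2)$ on
$X_2\subset\mathbb{R}^{n_2}$,
\begin{equation}
s_{n_1+n_2}(f_1f_2,D(f_1f_2))=s_{n_1}(f_1,Df_1)+s_{n_2}(f_2,Df_2)
\label{add}
\end{equation}
wherever $f_1f_2>0$. One fixed pair of spaces $X_1$, $X_2$ is enough.

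\item {\em Local boundedness}. The function $\hat s$ is bounded on
compact subsets of its domain.
\end{enumerate}
The first two conditions are Eqs. (II.2)--(II.4) of \cite{Van06}. The
third is weaker than the continuous differentiability assumed there.
It holds whenever $\hat s$ or $s_n$ is continuous, since
$\hat s(p,u)=s_n(p,\sqrt{u}\,{\bf v})$ for any unit vector ${\bf v}$.

Let us describe a density at a point by the pair
\[
z_f=\bigl(\ln f,\,(D\ln f)^2\bigr)\in P=\mathbb{R}\times[0,\infty).
\]
For independent systems $\ln(f_1f_2)=\ln f_1+\ln f_2$, and the
gradients of the two summands are orthogonal. Therefore
\begin{equation}
z_{f_1f_2}=z_{f_1}+z_{f_2}.
\label{zadd}
\end{equation}
Normalization does not restrict these pairs. Indeed,
$\exp(a+\sqrt b\,{\bf v}\cdot({\bf x}-{\bf x}_0))$ gives any
prescribed $(a,b)\in P$ at ${\bf x}_0$, and it becomes a density if we
cut it off smoothly outside a small neighbourhood of ${\bf x}_0$ and
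place the missing mass elsewhere.

Now put $\kappa=-\hat s(e,0)$ and $\kappa_1=-\hat s(1,1)$, and define
the remainder
\begin{equation}
r(a,b)=\hat s(e^a,e^{2a}b)+\kappa a+\kappa_1 b .
\label{rem}
\end{equation}
At $(a,b)=z_f$ the first term is $s_n(f,Df)$. Hence (\ref{add}),
(\ref{zadd}) and the choice of the constants give
\begin{equation}
r(z+w)=r(z)+r(w)\quad (z,w\in P),\qquad r(1,0)=r(0,1)=0 .
\label{radd}
\end{equation}

Taking $w=(1,0)$ and $w=(0,1)$, we see that $r$ has period $1$ in each
variable. So it takes all its values on the unit square $[0,1]^2$, and
$M=\sup_P|r|$ is finite by local boundedness. Taking $w=z$, we get
$2|r(z)|=|r(2z)|\leq M$ for every $z$. Thus $2M\leq M$, and $r=0$.

By (\ref{rem}) this proves the theorem: {\em every isotropic, additive
and locally bounded information measure, in the sense of conditions
1--3, has the form}
\begin{equation}
s_n(f,Df)=-\kappa\ln f-\kappa_1\frac{(Df)^2}{f^2}
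\label{result}
\end{equation}
{\em with real constants $\kappa$ and $\kappa_1$.} Conversely,
(\ref{result}) is linear in $z_f$, so by (\ref{zadd}) it satisfies the
three conditions for any choice of the constants. Averaged with $f$,
its two terms give multiples of the Boltzmann-Gibbs-Shannon entropy
$-\int f\ln f$ and of the Fisher information $\int (Df)^2/f$, whenever
these integrals exist.

\section{Weakly nonlocal information measures: the role of the
conditions}

Isotropy cannot be omitted, because $\sum_i(\partial_i f/f)^4$ is
smooth and additive. Nor can the third condition simply be omitted. If
$A$ is one of Hamel's discontinuous additive functions on $\mathbb{R}$
\cite{Ham05}, then $A(\ln f)$ is isotropic and additive, but is not of
the form (\ref{result}).

Following \cite{Van06}, we used the same $\hat s$ for the whole system
and for its parts. Suppose instead that each dimension $n$ has its own
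locally bounded $\hat s_n$, and write
$G_n(a,b)=\hat s_n(e^a,e^{2a}b)$ and $c_n=G_n(0,0)$. Additivity now
reads
\[
G_{n_1+n_2}(z+w)=G_{n_1}(z)+G_{n_2}(w).
\]
Setting $z=w=0$ gives $c_{n_1+n_2}=c_{n_1}+c_{n_2}$. Setting only one
of them to zero then gives
\[
G_{n_1+n_2}-c_{n_1+n_2}=G_{n_1}-c_{n_1}=G_{n_2}-c_{n_2}.
\]
So in these dimensions $s_n-c_n$ satisfies conditions 1--3 and has the
form (\ref{result}). If additivity is required for every pair of
dimensions, then $c_n=nc_1$ and
\begin{equation}
s_n(f,Df)=-\kappa\ln f-\kappa_1\frac{(Df)^2}{f^2}+nc_1 ,
\end{equation}
with $\kappa$ and $\kappa_1$ independent of $n$. The only additional
freedom is a constant for each degree of freedom.

\section{Conclusions}

The uniqueness theorem follows from three substitutions in the single
relation (\ref{radd}). Two of them adjoin a reference system with zero
remainder, and the third adjoins a copy of the system itself.

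Compared with \cite{Van06,VanFul06}, both rounds of differentiation,
separation and integration disappear, together with the unknown
function and the constant that they leave behind. So does the
assumption that $\hat s$ is differentiable. Compared with
\cite{Dim07}, there is no auxiliary family of measures, no limit of
parameters, and no solution of a Cauchy equation taken as known. The
usual way of supplying that solution treats each variable separately,
passes through integer and rational multiples, and ends with a density
argument (see \cite{Acz66,Lei21}). None of these steps occurs above.

As in the original theorem, additivity is required of $s_n$ pointwise
and not merely of its average. The power law distributions and the
second order measure discussed in \cite{Van06} are separate from that
theorem and have not been treated here.

\end{document}
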